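# The volume method against arbitrary bundles: optimal complexity under 𝒱𝒰-growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free oracle complexity of maximizing a $G$-Lipschitz concave function that falls off with slope at least $\gamma$ away from an unknown affine subspace, and quadratically, with constants $\mu\le L$, along it. Lagrangian duals of compact semialgebraic convex programs generically have this shape. Given the constants, a variant of the Volume Algorithm that keeps a single aggregate supergradient reaches accuracy $\varepsilon$ in $O((G/\gamma)^2(L/\mu)\ln^2(1/\varepsilon))$ oracle calls as $\varepsilon\to0$. It also provides a stopping test and an approximate primal solution. Under mild inequalities between the constants, we prove a matching lower bound in high dimension. This bound holds for all deterministic methods and all randomized methods with bounded queries, whatever they store. On this class, therefore, a dimension-free linear rate is impossible, and larger bundles save at most a constant factor in the worst case.

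**Key words.** volume algorithm – bundle methods – 𝒱𝒰-decomposition – oracle complexity

## 1. Introduction

We are interested in large convex programs
$$\min\ \langle c,x\rangle\quad\text{subject to}\quad Ax=b,\quad x\in\Psi, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $\Psi$ is a nonempty compact convex set over which linear functions are easy to minimize. Relaxing $Ax=b$ gives a concave, nondifferentiable dual function $\theta$. Its supergradients can be used in two quite different ways:

– bundle methods store many of them and solve a quadratic program at each iteration;

– the Volume Algorithm of Barahona and Anbil [2] stores one convex combination of them, and uses the same weights to build a primal point.

Bahiense, Maculan and Sagastizábal [1] connected the two approaches by turning the Volume Algorithm into a bundle method with a fully compressed bundle. Their work raises the question of how much speed is lost by compression.

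For general Lipschitz functions nothing is lost in high dimension, because the subgradient method is already optimal [14]. Even under quadratic growth, order $1/\varepsilon$ calls are needed, and compressed bundles attain this order [6]. However, the case for bundle methods rests on structured functions and high accuracy. The usual description of that structure is the 𝒱𝒰-decomposition [11]: at a solution, $\theta$ has a kink along a subspace $\mathcal V$ and behaves quadratically along its complement $\mathcal U$.

Several methods exploit such structure. The 𝒱𝒰-algorithm [13] converges superlinearly under suitable assumptions, when only serious steps are counted. Zhang and Sra [18] and Lin and Zhang [12] obtain linear rates for bundle methods on piecewise smooth functions. In [18], both the bundle size and the worst-case bound grow with the number of pieces, which can be huge in Lagrangian relaxation. The closest work is that of Davis and Jiang [5]. Their parameter-free method stores a few vectors and locally needs $O(\ln^3(1/\varepsilon))$ calls, independently of the dimension. It applies to possibly nonconvex functions with a smooth active manifold and further regularity. To our knowledge, it was not known whether the extra logarithms are a price of limited memory, or whether any of them is needed.

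We settle this for concave functions with *𝒱𝒰-growth*, a condition on function values that requires neither smooth pieces nor a smooth manifold (Definition 1). When the constants of the class satisfy (17), its dimension-free complexity as $\varepsilon\to0$ is
$$\Theta\Big(\frac{G^2}{\gamma^2}\,\frac L\mu\,\ln^2\frac1\varepsilon\Big), \tag{2}$$
with absolute implied constants. The upper bound is attained by a volume method with one aggregate (Theorem 1). The lower bound allows unlimited memory and an oracle that returns the whole superdifferential (Theorem 2). Sharp growth alone permits a linear rate, and so does two-sided quadratic growth alone. By (2), the two costs multiply when both kinds of growth are present.

Section 2 defines the function class. Section 3 describes the basic cycle of our method, and Section 4 proves the upper bound and recovers primal solutions. Section 5 constructs a hard function, from which Section 6 derives the lower bounds. Section 7 states the limits of these results.

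## 2. Duality and growth

### 2.1. The dual problem

Let $\mathcal L(x,\pi):=\langle c,x\rangle+\langle Ax-b,\pi\rangle$ and $\theta(\pi):=\min_{x\in\Psi}\mathcal L(x,\pi)$. A call to the oracle at $\pi$ produces a minimizer $x(\pi)$, the value $\theta(\pi)$ and the supergradient $v=Ax(\pi)-b$. As $\Psi$ is bounded, $\theta$ is Lipschitz. Except where primal points are mentioned, $\theta$ may be any Lipschitz concave function, known only through values and supergradients.

For $e\ge0$, we write $w\in\partial_e\theta(\hat\pi)$ if
$$\theta(\pi)\le\theta(\hat\pi)+\langle w,\pi-\hat\pi\rangle+e\quad\text{for all }\pi\in\mathbb R^m. \tag{3}$$
We assume that the set $\mathcal P^\star$ of maximizers is nonempty, and put
$$\theta^\star:=\max\theta,\qquad \Delta(\pi):=\theta^\star-\theta(\pi),\qquad d(\pi):=\operatorname{dist}(\pi,\mathcal P^\star).$$
The norm $\|\cdot\|$ is Euclidean.

### 2.2. The function class

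**Definition 1.** Let $0<\gamma\le G$, $0<\mu\le L$ and $\Delta_0>0$. A $G$-Lipschitz concave function $\theta$ has *𝒱𝒰-growth* if there is an affine subspace $\mathcal M\supseteq\mathcal P^\star$ such that
$$\Delta(\pi)\ge\gamma\operatorname{dist}(\pi,\mathcal M)\quad\text{for all }\pi, \tag{4}$$
$$\Delta(\pi)\le\tfrac L2\,d(\pi)^2\quad\text{for all }\pi\in\mathcal M, \tag{5}$$
$$\Delta(\pi)\ge\tfrac\mu2\,d(\pi)^2\quad\text{whenever }\Delta(\pi)\le\Delta_0. \tag{6}$$
The class $\mathcal C=\mathcal C(G,\gamma,L,\mu,\Delta_0)$ consists of all such functions, in all dimensions, with $\Delta(0)\le\Delta_0$. □

Methods start at the origin and are not told $\mathcal M$. We denote by $\mathcal U$ the subspace parallel to $\mathcal M$, by $\mathcal V$ its orthogonal complement, and by $w_{\mathcal U},w_{\mathcal V}$ the components of a vector $w$. We set $\kappa:=G/\gamma$.

**Proposition 1.** *Let $\theta$ be Lipschitz and concave, with a maximizer $\pi^\star$ such that $0\in\operatorname{ri}\partial\theta(\pi^\star)$ and $\Delta(\pi)\ge\mu_0\|\pi-\pi^\star\|^2$ near $\pi^\star$, for some $\mu_0>0$. Let $\mathcal U:=\partial\theta(\pi^\star)^\perp$. Suppose that, near $\pi^\star$, one of the following holds:*

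*(a) $\theta$ is the minimum of finitely many $C^2$ functions;*

*(b) $\theta$ is $C^2$ on a $C^2$ manifold through $\pi^\star$ whose tangent space there is $\mathcal U$.*

*Then $\theta\in\mathcal C$ for suitable constants.*

*Proof.* Take $\mathcal M=\pi^\star+\mathcal U$. The set $\partial\theta(\pi^\star)$ contains a ball of $\mathcal V$ centered at $0$, of some radius $\gamma>0$. This gives (4). By concavity, $\Delta$ grows at least linearly outside a neighborhood of $\pi^\star$. Its level sets are thus bounded, and (6) holds for any $\Delta_0$ with some $\mu>0$.

By the Lipschitz property, it suffices to check (5) at $\pi^\star+u$ for small $u\in\mathcal U$. In case (a), the gradients of the pieces active at $\pi^\star$ belong to $\partial\theta(\pi^\star)$. Each of these pieces therefore equals $\theta^\star+O(\|u\|^2)$ at $\pi^\star+u$. In case (b), the manifold contains a point within $O(\|u\|^2)$ of $\pi^\star+u$, and $\Delta=O(\|u\|^2)$ at that point. □

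Changing $b$ adds a linear function to $\theta$. By [7], for almost every linear perturbation of a semialgebraic function, its optimizers satisfy the relative interior condition, quadratic growth and (b). So if $\Psi$ is semialgebraic, as in semidefinite programming, Proposition 1 applies for almost every $b$ for which the dual problem has a solution.

We use (5) only through the next inequality. For $\mathcal V=\{0\}$ and $e=0$ it is known, see [9].

**Lemma 1.** *Let $\theta\in\mathcal C$, $w\in\partial_e\theta(\hat\pi)$ and $\pi^\star\in\mathcal P^\star$. Then*
$$\langle w,\pi^\star-\hat\pi\rangle\ge\Delta(\hat\pi)-e+\frac{\|w_{\mathcal U}\|^2}{2L}.$$

*Proof.* The point $\pi=\pi^\star-w_{\mathcal U}/L$ lies in $\mathcal M$, so $\theta(\pi)\ge\theta^\star-\|w_{\mathcal U}\|^2/(2L)$ by (5). Substitute it in (3). □

## 3. A two-phase volume method

Near a solution, the $\mathcal V$-component of a supergradient can be much larger than its $\mathcal U$-component. Progress along $\mathcal U$ requires an aggregate in which the $\mathcal V$-components have almost cancelled, while the linearization error remains small. We first average supergradients obtained at short range. We then probe at a larger radius, where (4) makes the cancellation geometric.

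### 3.1. The cycle

A cycle receives a center $\hat\pi$ and an estimate $H>0$ of $\Delta(\hat\pi)$, and returns a new center $\pi^+$. Put
$$N:=\lceil3(192\kappa)^2\rceil,\qquad\eta:=\frac H{6G^2},\qquad\rho:=\frac{24H}\gamma .$$

STEP 0. Call the oracle at $\pi_0:=\hat\pi$, obtaining $x_0$ and $v_0$. Set $z_1=x_0$, $w_1=v_0$, $\hat e_1=0$ and $t=1$.

STEP 1. If $t<N$, let $s_t=t\eta$. If $t\ge N$, let $s_t=\rho/\|w_t\|$, aborting the cycle if $w_t=0$. Call the oracle at
$$\pi_t=\hat\pi+s_tw_t,$$
obtaining $x_t$ and $v_t$.

STEP 2. The iteration is

– *green* if $t<N$ and $\theta(\pi_t)\ge\theta(\hat\pi)+H/6$: return $\pi^+=\pi_t$;

– *yellow* if $t\ge N$ and $\theta(\pi_t)>\theta(\hat\pi)-6H$: return $\pi^+=\hat\pi+Hw_t/\|w_t\|^2$;

– *red* otherwise: continue.

STEP 3. If $t<N$, let $\alpha_t=1/(t+1)$. Otherwise let $\alpha_t$ minimize $\|\alpha v_t+(1-\alpha)w_t\|$ over $[0,1]$. With $e_t:=\theta(\pi_t)+\langle v_t,\hat\pi-\pi_t\rangle-\theta(\hat\pi)\ge0$, set
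$$(z_{t+1},w_{t+1},\hat e_{t+1})=\alpha_t(x_t,v_t,e_t)+(1-\alpha_t)(z_t,w_t,\hat e_t).$$
Increase $t$ by one and go to STEP 1. □

The trial points and the averaging have the form used in [1, 2]. There are two structural differences: the aggregate is reset at each new center, and a yellow iteration may decrease $\theta$. The least-norm weight goes back to Wolfe [16], and the yellow step is Polyak's [15]. Davis and Jiang [5] already use normalized probes to cancel normal components geometrically. Long steps are interleaved with many short ones in [4, 10], for smooth problems.

### 3.2. Basic estimates

Since $v_t\in\partial_{e_t}\theta(\hat\pi)$, induction gives $w_t\in\partial_{\hat e_t}\theta(\hat\pi)$. For problem (1) it also gives
$$z_t\in\Psi,\qquad w_t=Az_t-b,\qquad\mathcal L(z_t,\hat\pi)=\theta(\hat\pi)+\hat e_t. \tag{7}$$

**Lemma 2.** *Let $\theta\in\mathcal C$. At every index $t$ reached by a cycle, the following hold:*

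*(i) If $t\le N$, then $\hat e_t+\frac12t\eta\|w_t\|^2\le H/4$.*

*(ii) If $t\ge N$, then $\hat e_t\le H/2$ and $\|w_t\|\le\frac\gamma{192}\exp\big(-\frac{t-N}{32\kappa^2}\big)$.*

*(iii) If iteration $t$ is yellow and $\Delta(\hat\pi)\le3H$, then $\|(w_t)_{\mathcal U}\|^2\ge\frac34\|w_t\|^2$.*

*Proof.* [(i)] Let $W_i:=v_0+\dots+v_{i-1}$, $W_0:=0$ and $e_0:=0$. Then $tw_t=W_t$ and $t\hat e_t=\sum_{i<t}e_i$. For $i<t$ we have $\pi_i=\hat\pi+\eta W_i$ and $\theta(\pi_i)<\theta(\hat\pi)+H/6$, so
$$e_i\le\frac H6-\eta\langle v_i,W_i\rangle\le\frac H6+\frac\eta2\big(G^2+\|W_i\|^2-\|W_{i+1}\|^2\big).$$
Sum over $i$, divide by $t$, and use $\eta G^2/2=H/12$.

[(ii)] By (i), $\hat e_N\le H/4$ and $\|w_N\|^2\le3G^2/N\le(\gamma/192)^2$. Consider a red iteration with index at least $N$. We drop its index and write $w_+$ for the new aggregate. The test in STEP 2 gives $\rho\langle v,w\rangle/\|w\|\le-6H-e$. Hence
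$$\langle v,w\rangle\le-\frac\gamma4\|w\|\qquad\text{and}\qquad e\le-\rho\frac{\langle v,w\rangle}{\|w\|}. \tag{8}$$
Because $\langle v,w\rangle<0$, we have $\alpha=\langle w,w-v\rangle/\|w-v\|^2\in(0,1)$ and $\|w-v\|\ge\|v\|$. Thus
$$\|w_+\|^2=\frac{\|w\|^2\|v\|^2-\langle v,w\rangle^2}{\|w-v\|^2}\le\Big(1-\frac1{16\kappa^2}\Big)\|w\|^2,$$
which proves the bound on $\|w_t\|$.

We also have $\|w_+\|^2=\|w\|^2-\alpha\langle w,w-v\rangle\le\|w\|^2+\alpha\langle v,w\rangle$. Together with (8), this yields
$$\alpha e\le\rho\,\frac{\|w\|^2-\|w_+\|^2}{\|w\|}\le2\rho\,(\|w\|-\|w_+\|).$$
These terms telescope, so $\hat e_t\le\hat e_N+2\rho\|w_N\|\le H/2$.

[(iii)] Here $\Delta(\pi_t)<9H$. By (4),
$$\rho\,\frac{\|(w_t)_{\mathcal V}\|}{\|w_t\|}\le\operatorname{dist}(\pi_t,\mathcal M)+\operatorname{dist}(\hat\pi,\mathcal M)\le\frac{12H}\gamma=\frac\rho2. \qquad□$$

**Lemma 3.** *Let $\theta\in\mathcal C$ and $H\le\Delta(\hat\pi)\le3H$. Then the cycle ends in one of two ways:*

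*(i) with a green iteration, after at most $N$ calls, and then $d(\pi^+)\le d(\hat\pi)$;*

*(ii) with a yellow iteration, after at most $N+1+32\kappa^2\ln\big(\gamma d(\hat\pi)/(96H)\big)$ calls, and then*
$$d(\pi^+)^2\le d(\hat\pi)^2-\frac{3H}{4L}.$$

*Proof.* Let $\pi^\star$ be the projection of $\hat\pi$ onto $\mathcal P^\star$. Lemmas 1 and 2 give $\|w_t\|\,d(\hat\pi)\ge H/2$ for every $t$. So the cycle is not aborted, and Lemma 2(ii) bounds its length as stated.

In both cases $\pi^+=\hat\pi+sw_t$ for some $s>0$. By Lemma 1,
$$d(\pi^+)^2\le d(\hat\pi)^2-2s\Big(H-\hat e_t-\frac s2\|w_t\|^2\Big)-\frac sL\|(w_t)_{\mathcal U}\|^2.$$
In the green case $s=t\eta$, and the parenthesis is nonnegative by Lemma 2(i). In the yellow case $s=H/\|w_t\|^2$. The parenthesis is then nonnegative by Lemma 2(ii), and $s\|(w_t)_{\mathcal U}\|^2\ge3H/4$ by Lemma 2(iii). □

## 4. Convergence properties

### 4.1. The algorithm and its complexity

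Since $\theta^\star$ is unknown, we obtain $H$ from a target level, as in level subgradient methods [8]. We call the resulting two-phase volume algorithm TVA. Set
$$D_j:=(3/4)^j\Delta_0,\qquad\Lambda_j:=\ln\Big(2+\frac{G^2}{\mu D_j}\Big),\qquad T_j:=\Big\lceil C_1\kappa^2\frac L\mu\Lambda_j\Big\rceil,$$
where $C_1$ is a sufficiently large absolute constant.

STEP 0. Set $\bar\pi_0=0$ and $j=0$.

STEP 1. Set $\hat\pi=\bar\pi_j$ and $\ell=\theta(\bar\pi_j)+D_j/2$.

STEP 2. While $H:=\ell-\theta(\hat\pi)>D_j/4$, run a cycle from $(\hat\pi,H)$ and replace $\hat\pi$ by its output. Interrupt this loop if it needs more than $T_j$ calls or if a cycle is aborted.

STEP 3. If the loop was interrupted, set $\bar\pi_{j+1}=\bar\pi_j$. Otherwise set $\bar\pi_{j+1}=\hat\pi$. Increase $j$ by one and go to STEP 1. □

TVA stores a fixed number of vectors and performs a fixed number of vector operations per call.

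**Theorem 1.** *If $\theta\in\mathcal C$, then $\Delta(\bar\pi_j)\le D_j$ for all $j$. Consequently, for $0<\varepsilon\le\Delta_0/2$, TVA finds a point with $\Delta\le\varepsilon$ in at most*
$$C\,\frac{G^2}{\gamma^2}\,\frac L\mu\,\ln\frac{\Delta_0}\varepsilon\,\ln\Big(2+\frac{G^2}{\mu\varepsilon}\Big) \tag{9}$$
*oracle calls, where $C$ is an absolute constant.*

*Proof.* We argue by induction and write $D=D_j$. If the loop is not interrupted, then $\theta(\bar\pi_{j+1})\ge\theta(\bar\pi_j)+D/4$, and the claim for $j+1$ follows. It also follows if $\Delta(\bar\pi_j)\le D/2$. So assume $D/2<\Delta(\bar\pi_j)\le D$. We show that the loop is not interrupted.

We have $\ell<\theta^\star\le\ell+D/2$. Each cycle starts with $H>D/4$, and hence
$$H\le\Delta(\hat\pi)\le H+D/2\le3H.$$
Thus Lemma 3 applies to every cycle. By this lemma and (6), all centers satisfy $d(\hat\pi)^2\le d(\bar\pi_j)^2\le2D/\mu$.

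Each yellow cycle lowers $d(\hat\pi)^2$ by at least $3D/(16L)$, so there are at most $32L/(3\mu)$ of them. Each uses $O(\kappa^2\Lambda_j)$ calls, because $\gamma d(\hat\pi)/(96H)\le G/\sqrt{\mu D}$.

Each green cycle multiplies $H$ by at most $5/6$. At the start of any cycle,
$$D/4<H\le G\,d(\hat\pi)\le G\sqrt{2D/\mu}.$$
There are therefore $O(\Lambda_j)$ consecutive green cycles at most, each using at most $N=O(\kappa^2)$ calls.

Altogether the loop ends after $O(\kappa^2(L/\mu)\Lambda_j)$ calls, with an absolute constant that we take as $C_1$. Summing over the $\lceil\log_{4/3}(\Delta_0/\varepsilon)\rceil$ indices with $D_j>\varepsilon$ gives (9). □

### 4.2. Stopping test and primal solutions

One further cycle passes a stopping test with two tolerances, of the kind proposed in [1, Section 6.1].

**Proposition 2.** *Let $\theta\in\mathcal C$ be the dual function of (1). A cycle started from $\hat\pi=\bar\pi_j$ with $H=7D_j$ reaches, within $O(\kappa^2\Lambda_j)$ calls, a point $z_t\in\Psi$ with*
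$$\|Az_t-b\|\le6L\sqrt{D_j/\mu},\qquad\hat e_t\le4D_j. \tag{10}$$
*Moreover, $\langle c,z_t\rangle\le\theta^\star+\hat e_t+\|\hat\pi\|\,\|Az_t-b\|$.*

*Proof.* No iteration is green, since $H/6>\Delta(\hat\pi)$. Lemma 2 gives $\hat e_t\le7D_j/2$ throughout. Write $\|w_t\|=XL\sqrt{D_j/\mu}$. If iteration $t$ is yellow, Lemma 1, Lemma 2(iii) and (6) give
$$\frac{3\|w_t\|^2}{8L}\le\|w_t\|\sqrt{2D_j/\mu}+\frac72D_j.$$
As $\mu\le L$, this implies $\frac38X^2\le\sqrt2X+\frac72$, so $X<6$. Hence the cycle cannot end before (10) holds. By Lemma 2(ii) and $L\sqrt{D_j/\mu}\ge\sqrt{\mu D_j}$, this takes $O(\kappa^2\Lambda_j)$ calls. The last assertion follows from (7). □

### 4.3. Unknown constants

**Corollary 1.** *There is a method that stores a fixed number of vectors, is given none of the constants, and finds a point with $\Delta\le\varepsilon$ in $O(\ln^2(1/\varepsilon))$ calls for every $\theta\in\mathcal C$ and $\varepsilon\le1/2$. The implied constant depends only on $G,\gamma,L,\mu,\Delta_0$.*

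*Proof.* If $\Delta(\pi)>\Delta_0$, convexity of $\Delta$ and (6) give $d(\pi)\le(\Delta(\pi)/\Delta_0)\sqrt{2\Delta_0/\mu}$. So for $J\ge\Delta_0$, (6) holds with $(\mu,\Delta_0)$ replaced by $(\mu\Delta_0/J,J)$. It follows that $\mathcal C\subseteq\mathcal C(J,J^{-1},J,J^{-2},J)$ for some integer $J=J_0$.

In round $i=1,2,\dots$, run TVA with these constants for each $J=1,\dots,i$ in turn, allowing it $\lfloor2^i/J^2\rfloor$ calls. Keep the best point found. The first $i$ rounds use $O(2^i)$ calls, and Theorem 1 applies to the runs with $J=J_0$. □

## 5. Towards a lower bound

In this section we work with convex functions on $\mathbb R^K$. Let $\mathbf e_t$ be the coordinate vectors and $E_t:=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_t)$, with $E_0=\{0\}$. Following [3], we call $f$ a *zero-chain* if, for each $t<K$, it has a subgradient in $E_{t+1}$ at every point of $E_t$.

We start from a zero-chain with two-sided quadratic growth and length of order $(L/\mu)\ln(1/\varepsilon)$. We then replace each of its coordinates by a block of order $\kappa^2\ln(1/\varepsilon)$ coordinates. Every block contributes one direction to $\mathcal U$.

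### 5.1. A family of norms

Given weights $k_1,\dots,k_q\in[1,k]$, define on $\mathbb R^q$ the norm
$$\|a\|_\sharp:=\max_{s\le q}\Big(\sum_{i<s}a_i^2+k_s^2a_s^2\Big)^{1/2}. \tag{11}$$

**Lemma 4.** *We have $\|a\|\le\|a\|_\sharp\le k\|a\|$. Suppose that $0\le t<q$ and*
$$k_s^2a_s^2=\sum_{i\ge s}a_i^2\quad\text{for all }s>t. \tag{12}$$
*Then $\|\cdot\|_\sharp$ has a subgradient at $a$ that is supported on the first $t+1$ coordinates.*

*Proof.* Each term in (11) is at most $k\|a\|$, and the last one is at least $\|a\|$. Under (12), all terms with $s>t$ equal $\|a\|$. So the maximum is attained by a term with $s\le t+1$. Take a subgradient of that term. □

### 5.2. The hard function

Assume
$$G\ge8\gamma,\qquad L\ge16\mu,\qquad\mu\Delta_0\le G^2/128. \tag{13}$$
For small $\varepsilon$, put
$$\lambda:=\log_{64}\frac\mu{4\varepsilon},\qquad r:=4^{-\lambda},\qquad k:=\frac G{4\gamma},\qquad k':=\sqrt{\frac L{4\mu}}.$$
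Both $k$ and $k'$ are at least $2$. We will use that $(1-u^{-2})^{u^2}\ge1/4$ for $u\ge2$. The space $\mathbb R^K$ consists of $B:=\lceil k'^2\lambda\rceil$ consecutive blocks of length $\nu:=\lceil k^2\lambda\rceil$, so $K=\nu B$.

*The subspace $\mathcal U$.* Let $S_0=0$, $S_\nu=1$, and $S_i=\frac12(1-k^{-2})^{\nu-1-i}$ for $0<i<\nu$. Define a unit vector $p\in\mathbb R^\nu$ by $p_i=\sqrt{S_i-S_{i-1}}$. Then
$$p_\nu^2=\tfrac12,\qquad p_i^2\ge\frac{S_i}{k^2}\ge\frac{4^{-\lambda}}{2k^2}\quad(1\le i\le\nu). \tag{14}$$
Let $\mathcal U$ consist of the vectors whose blocks are all multiples of $p$, and let $\mathcal V=\mathcal U^\perp$. We extend $p_t$ periodically to all $t\le K$.

*The sharp term.* For $2\le i\le\nu$, consider the vectors
$$\frac{p_i\,(p_1,\dots,p_{i-1},0,\dots,0)-S_{i-1}\mathbf e_i}{\sqrt{S_{i-1}S_i}}\in\mathbb R^\nu .$$
They form an orthonormal basis of $p^\perp$. If $t$ is position $i\ge2$ of some block, let $\mathbf a_t\in E_t$ be the copy of this vector in that block, and put
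$$k_t^2:=\frac{1-S_{i-1}}{1-S_{i-1}/S_i}.$$
If $t$ is the first position of a block, put $\mathbf a_t=0$ and $k_t=1$. By (14), $k_t\in[1,k]$. With these weights, define
$$h(y):=\gamma\,\big\|(\langle\mathbf a_t,y\rangle)_{t\le K}\big\|_\sharp .$$

**Lemma 5.** *The seminorm $h$ is a zero-chain, and $\gamma\|y_{\mathcal V}\|\le h(y)\le\frac G4\|y_{\mathcal V}\|$.*

*Proof.* The nonzero $\mathbf a_t$ form an orthonormal basis of $\mathcal V$, so the bounds follow from Lemma 4.

Let $y\in E_t$ and $s>t$. We check (12) for the coefficients $a_i=\langle\mathbf a_i,y\rangle$. If $s$ starts a block, both sides vanish. Otherwise, let $s$ be position $i\ge2$ of a block, and let $\sigma$ be the inner product of $p$ with that block of $y$. For $l\ge i$, the squared coefficient at position $l$ of the block is
$$\frac{p_l^2\sigma^2}{S_{l-1}S_l}=\sigma^2\Big(\frac1{S_{l-1}}-\frac1{S_l}\Big).$$
The coefficients in later blocks vanish. The right-hand side of (12) is thus $\sigma^2(1/S_{i-1}-1)=k_s^2a_s^2$. Lemma 4 now gives a subgradient of $h$ in the span of $\mathbf a_1,\dots,\mathbf a_{t+1}$, which lies in $E_{t+1}$. □

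*The quadratic term.* Let $\zeta^\star\in\mathbb R^B$ be the positive vector with
$$\sum_{i\ge j}(\zeta_i^\star)^2=r^2(1-k'^{-2})^{j-1}\quad(1\le j\le B).$$
Then $\|\zeta^\star\|=r$ and $\zeta_B^\star\ge r2^{-\lambda}$. Let $\|\cdot\|_\flat$ be the norm (11) on $\mathbb R^B$ with weights $k',\dots,k',1$. For $R>0$, let $\phi_R$ be the Huber function: $\phi_R(u)=u^2/2$ on $[0,R]$ and $\phi_R(u)=Ru-R^2/2$ for $u>R$. Define
$$g(\zeta):=2\mu\,\phi_{6k'r}\big(\|\zeta-\zeta^\star\|_\flat\big).$$
This convex function is Lipschitz with constant $F:=12\mu k'^2r=3Lr$. It is a zero-chain, because $\zeta-\zeta^\star$ satisfies (12) whenever $\zeta$ is supported on the first $t$ coordinates.

We apply $g$ to the last coordinates of the blocks, through the map
$$\zeta(y):=(y_{j\nu}/p_\nu)_{j\le B}.$$
This map has norm $\sqrt2$ and is an isometry from $\mathcal U$ onto $\mathbb R^B$. Let $y^\star\in\mathcal U$ be the point with $\zeta(y^\star)=\zeta^\star$, so that $\|y^\star\|=r$.

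Finally, with $R:=\sqrt{\Delta_0/(2\mu)}$, let
$$f(y):=h(y)+F\sum_{s<K,\ \nu\nmid s}\Big|\frac{y_s}{p_s}-\frac{y_{s+1}}{p_{s+1}}\Big|+g(\zeta(y))+4\mu\,\phi_R\big((\|y\|-r)_+\big). \tag{15}$$
The second term allows a partial derivative of $g$ to be moved from the end of a block to an earlier coordinate. The last term supplies growth far from $y^\star$.

**Proposition 3.** *Assume (13). For all sufficiently small $\varepsilon$, the following hold:*

*(i) $f$ is a zero-chain;*

*(ii) $\min f=f(y^\star)=0$, and $f\ge4\varepsilon$ on $E_{K-1}$;*

*(iii) $-f\in\mathcal C$ with $\mathcal M=\mathcal U$, and $f(0)\le\Delta_0/2$.*

*Proof.* [(i)] Let $y\in E_t$, and let coordinate $t+1$ belong to block $j$. The first term of (15) has a subgradient in $E_{t+1}$. The gradient of the last term is a multiple of $y$.

The vector $\zeta(y)$ is supported on the first $j-1$ coordinates. So $g$ has a subgradient $\omega$ there, supported on the first $j$ coordinates, with $|\omega_j|\le F$. The corresponding subgradient of the third term lies in $E_t+\omega_j\mathbf e_{j\nu}/p_\nu$.

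In the second term, the summands with $s\le t$ have their subgradients in $E_{t+1}$. Those with $s>t$ vanish at $y$, so we may multiply $\mathbf e_s/p_s-\mathbf e_{s+1}/p_{s+1}$ by any number in $[-F,F]$. Choose $\omega_j$ for $t<s<j\nu$, and zero for larger $s$. These contributions add up to
$$\omega_j\Big(\frac{\mathbf e_{t+1}}{p_{t+1}}-\frac{\mathbf e_{j\nu}}{p_\nu}\Big).$$
The sum of the four subgradients therefore lies in $E_{t+1}$.

[(ii)] All four terms are nonnegative and vanish at $y^\star$, which is the only common zero of the first and third. On $E_{K-1}$ the last coordinate of $\zeta(y)$ is zero. Hence
$$f(y)\ge\mu(\zeta_B^\star)^2\ge\mu\,64^{-\lambda}=4\varepsilon.$$

[(iii)] The first and last terms are $G/4$-Lipschitz, since $4\mu R=\sqrt{8\mu\Delta_0}\le G/4$. The middle terms have Lipschitz constants at most $2FK/\min_ip_i$ and $\sqrt2F$. For fixed class constants, (14) shows that both are $O(\lambda^22^{-\lambda})$. So $f$ is $G$-Lipschitz for small $\varepsilon$.

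Condition (4) follows from Lemma 5. On $\mathcal U$ the first two terms vanish, and $(\|y\|-r)_+\le\|y-y^\star\|$. Thus
$$f(y)\le(\mu k'^2+2\mu)\|y-y^\star\|^2\le\tfrac L2\|y-y^\star\|^2\quad\text{for }y\in\mathcal U.$$
This is (5). It also gives $f(0)\le Lr^2/2\le\Delta_0/2$ for small $\varepsilon$.

To prove (6), let $f(y)\le\Delta_0$ and $\delta:=\|y-y^\star\|$. Suppose first that $\delta\ge4r$. Then $\|y\|-r\ge\delta/2$, so $f(y)\ge4\mu\phi_R(\delta/2)$. As $\Delta_0=4\mu\phi_R(R)$, we have $\delta/2\le R$, and hence $f(y)\ge\mu\delta^2/2$.

Suppose now that $\delta<4r$. Then $\|\zeta(y)-\zeta^\star\|_\flat\le6k'r$, so $g(\zeta(y))\ge\mu\|\zeta(y)-\zeta^\star\|^2$. Moreover,
$$\|y_{\mathcal U}-y^\star\|=\|\zeta(y_{\mathcal U})-\zeta^\star\|\le\|\zeta(y)-\zeta^\star\|+\sqrt2\|y_{\mathcal V}\|.$$
Using $\|y_{\mathcal V}\|\le4r$, we obtain
$$\tfrac\mu2\delta^2\le\mu\|\zeta(y)-\zeta^\star\|^2+\tfrac52\mu\|y_{\mathcal V}\|^2\le g(\zeta(y))+10\mu r\|y_{\mathcal V}\|. \tag{16}$$
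The right-hand side is at most $f(y)$ once $10\mu r\le\gamma$. □

## 6. Comparison with arbitrary methods

A *method* chooses each query as a function of the earlier answers, the dimension, $\varepsilon$ and the class constants. Its memory and computation are unrestricted, and its output counts as a query. A randomized method also uses a random seed, in a measurable way. We call it *bounded* if the norms of its queries are at most some number $R_0$, however large, that does not depend on the dimension or on $\theta$.

The passage from zero-chains to arbitrary methods uses the rotations and small offsets of [14]; see also [3, 17].

**Theorem 2.** *Suppose that*
$$G\ge16\gamma,\qquad L\ge40\mu,\qquad\mu\Delta_0\le G^2/512, \tag{17}$$
*and that the oracle returns $\theta(\pi)$ and the whole set $\partial\theta(\pi)$. There is an absolute constant $c_0>0$ such that, for all sufficiently small $\varepsilon$ (depending on the class constants), some integer*
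$$K\ge c_0\,\frac{G^2}{\gamma^2}\,\frac L\mu\,\ln^2\frac1\varepsilon$$
*has the following properties:*

*(i) For every deterministic method there is $\theta\in\mathcal C$ on $\mathbb R^{2K}$ such that $\Delta>\varepsilon$ at each of the first $K$ queries.*

*(ii) For every bounded randomized method there is $\theta\in\mathcal C$ for which the same holds with probability at least $1/2$.*

*Proof.* Take $f$ from Proposition 3 with the constants $(G,2\gamma,L,2\mu,2\Delta_0)$, which satisfy (13). Its dimension $K\ge k^2k'^2\lambda^2$ obeys the stated bound for small $\varepsilon$.

For $1\le t\le K$ and each $y'\in E_{t-1}$, choose a subgradient of $f$ at $y'$ that lies in $E_t$. Let $f_t$ be the supremum of the resulting affine minorants. Then $f_t$ is convex and $G$-Lipschitz, and it depends only on the first $t$ coordinates. Also $f_t\le f$, with equality on $E_{t-1}$. With $\tau:=\varepsilon/K$, define
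$$\tilde f_t:=\max_{s\le t}(f_s-s\tau),\qquad\tilde f:=\max\{f/2,\ \tilde f_K\}.$$
Since $f/2\le\tilde f\le f$, we have $-\tilde f\in\mathcal C$.

Let $Q$ be an $m\times K$ matrix with orthonormal columns $q_1,\dots,q_K$. The distance from $\pi$ to the preimage of a set under $Q^\top$ equals the distance from $Q^\top\pi$ to that set. Hence $\theta_Q(\pi):=-\tilde f(Q^\top\pi)$ belongs to $\mathcal C$, with optimal value zero.

We claim that, for $1\le t\le K$,
$$\operatorname{dist}(y,E_{t-1})\le\frac\tau{4G}\quad\Longrightarrow\quad\tilde f=\tilde f_t\text{ near }y,\ \text{ and }\ \tilde f(y)>\varepsilon. \tag{18}$$
Indeed, the Lipschitz property gives $f_t(y)\ge f(y)-\tau/2$ and $f(y)\ge4\varepsilon-\tau/4>3\varepsilon$. Therefore
$$f_t(y)-t\tau\ge f(y)-(t+\tfrac12)\tau.$$
The right-hand side strictly exceeds $f_s(y)-s\tau$ for every $s>t$. It also strictly exceeds $f(y)/2>\varepsilon$, because $(t+\frac12)\tau\le\frac32\varepsilon$. This proves (18).

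Consider an auxiliary run of the method in which the $t$-th query $\pi_t$ is answered using the function $-\tilde f_t(Q^\top\cdot)$. That answer depends on $Q$ only through $q_1,\dots,q_t$. So $\pi_t$ depends on $Q$ only through $q_1,\dots,q_{t-1}$. Suppose that
$$\sum_{t\le K}\ \sum_{s\ge t}\langle q_s,\pi_t\rangle^2\le\Big(\frac\tau{4G}\Big)^2. \tag{19}$$
Then, by (18) and induction, the auxiliary run coincides with the true run on $\theta_Q$, and $\Delta(\pi_t)>\varepsilon$ for all $t\le K$.

[(i)] In $\mathbb R^{2K}$, choose each $q_t$ in turn orthogonal to $q_1,\dots,q_{t-1}$ and to $\pi_1,\dots,\pi_t$. The sum in (19) is then zero.

[(ii)] Choose $Q$ uniformly at random. Given the seed and $q_1,\dots,q_{t-1}$, each $q_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $m-K$. The sum in (19) thus has expectation at most $K^2R_0^2/(m-K)$. For large $m$, Markov's inequality gives (19) with probability at least $1/2$. By Fubini's theorem, some fixed $Q$ achieves this probability over the seed alone. □

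Theorems 1 and 2 together give (2). The third inequality in (17) only restricts a numerical constant, because every nonconstant function in $\mathcal C$ forces $\mu\Delta_0\le2G^2$.

If the oracle may choose which supergradient to return, the squared logarithm already appears for functions of a familiar composite form.

**Corollary 2.** *Assume (17), and let $\varepsilon$ be sufficiently small. For every deterministic method there are $\theta\in\mathcal C$ and an oracle returning one supergradient per call such that:*

*(i) $-\theta$ is the sum of a seminorm and a convex function with $L$-Lipschitz gradient;*

*(ii) the method needs $\Omega(\kappa^2\ln^2(1/\varepsilon))$ calls to reach $\Delta\le\varepsilon$.*

*Proof.* In Section 5.2, take instead $B=\lfloor\lambda\rfloor$. Let $\zeta_j^\star$ be proportional to $2^{-j}$, with $\|\zeta^\star\|=r$, and let
$$\|a\|_\flat:=2\Big(\sum_{j\le B}(a_j-a_{j-1}/2)^2\Big)^{1/2},\qquad a_0:=0.$$
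Then $\|a\|\le\|a\|_\flat\le3\|a\|\le k'\|a\|$ and $\zeta_B^\star\ge r2^{-\lambda}$. The function $g$ is still a zero-chain, since $\zeta_j^\star-\zeta_{j-1}^\star/2=0$ for $j\ge2$. The proof of Proposition 3 uses nothing else about $B$, $\zeta^\star$ and $\|\cdot\|_\flat$, apart from $B=O(\lambda)$.

The first two terms of (15) form a seminorm. The other two now have Lipschitz gradients, with constants $36\mu$ and $4\mu$. Put $\theta=-f(Q^\top\cdot)$, with $Q$ chosen as in Theorem 2(i). Then $Q^\top\pi_t\in E_{t-1}$, and the oracle answers with a subgradient of $f$ in $E_t$, mapped by $-Q$. This answer involves only $q_1,\dots,q_t$. By Proposition 3(ii), the first $K=\nu B$ queries all have $\Delta\ge4\varepsilon$. □

## 7. Concluding remarks

Under 𝒱𝒰-growth and (17), compressing the bundle to one aggregate costs at most a constant factor in the dimension-free worst case, as $\varepsilon\to0$. This conclusion has the following limits.

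– The hard instances have dimension at least proportional to the number of calls. In fixed dimension, or with few smooth pieces, methods with more memory do converge linearly [14, 18].

– The lower bound concerns the class $\mathcal C$. We do not prove it for functions whose active manifold has uniformly bounded higher derivatives on a neighborhood of fixed size. Conversely, piecewise smooth functions with $0\notin\operatorname{ri}\partial\theta(\pi^\star)$ need not belong to $\mathcal C$.

– TVA is a modification of the Volume Algorithm, and we make no claim about the convergence of the versions in [1, 2]. Our numerical constants were chosen to shorten the proofs, and we report no computational tests.
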